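# Equivalent kernels and uniform error bounds for penalized likelihood density estimators on the line

Claude

*Autonomous unpublished manuscript*

**Abstract:** Silverman (1984) argued heuristically that the maximum penalized likelihood estimator of a log-density acts as a kernel estimator whose bandwidth widens where the density is small, and that it should therefore adapt well in the tails. We prove this on the whole line, for penalties of any order and every density satisfying the Csörgő–Révész condition. The error bounds are uniform in the smoothing parameter. They hold from the median outward, for as long as the local window contains a large multiple of $\log n$ observations and a small fraction of the remaining tail. For exponentially decaying tails, we deduce the optimal uniform rate of convergence on the line. In the Hellinger distance, the estimator attains the minimax rate for every tail of Csörgő–Révész type, however heavy.

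## 1. Introduction

This paper concerns the density estimator obtained by penalizing the roughness of the log-density. We show that it is approximated, far into the tails, by a kernel estimator with a variable bandwidth, and that its adaptation to the tails is optimal.

Let $X_1,\dots,X_n$ be independent with density $f_o$, law $P$ and distribution function $F$. Write $P_n$ for the empirical measure, $g_o=\log f_o$ and $q=\min(F,1-F)$. Assume that

$$f_o \text{ is positive and locally absolutely continuous on } \{0<F<1\},\tag{1.1}$$

and that, for some $A\ge1$,

$$q\,|f_o'|\le A\,f_o^2\quad\text{almost everywhere on } \{0<F<1\}.\tag{1.2}$$

This is the condition of Csörgő and Révész [3]. Every log-concave density satisfies it with $A=1$. It also holds for the Student, Pareto, lognormal, gamma and beta densities, and for finite normal mixtures.

Fix $m\ge1$, and let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm. For $h>0$, the estimator of Silverman [14] is $f^{nh}=\exp g^{nh}$, where $g^{nh}$ solves

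$$\begin{aligned}&\text{minimize}\quad \mathrm{PL}(g)=-\int g\,dP_n+\int_{\mathbb R}e^{g}+\tfrac12h^{2m}\|g^{(m)}\|^2\\&\text{subject to}\quad g\in W^{m,2}_{\rm loc}(\mathbb R).\end{aligned}\tag{1.3}$$

The motivating case is $m=3$, where the densities with zero penalty are the normal ones.

The asymptotic theory of Silverman [14], Cox and O'Sullivan [2], and Gu and Qiu [11] is set on bounded domains, with densities bounded away from zero. It compares the problem globally with a quadratic one. On the line, $g^{nh}-g_o$ is in general unbounded, and that comparison is not available. Eggermont and LaRiccia [4] obtained rates on the line for a different estimator, which penalizes $\sqrt f$ and behaves like a kernel estimator with a fixed bandwidth. For spline regression, equivalent kernels and uniform error bounds are treated in [5, 13, 15], and for kernel ridge regression in [12]. Our starting point is the uniform-in-bandwidth theorem of Eggermont and LaRiccia [5], which builds on Einmahl and Mason [6]. For explicit variable-bandwidth estimators, see [1, 8].

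Silverman [15] suggested that $f^{nh}$ has a local bandwidth proportional to $f_o^{-1/(2m)}$. To our knowledge, this prediction has remained heuristic in the tails. To formulate it, let $\kappa$ be the kernel with Fourier transform $(1+\omega^{2m})^{-1}$, and put

$$b(t)=h\,f_o(t)^{-1/(2m)},\qquad \tilde f^{nh}(t)=\frac1{n\,b(t)}\sum_{i=1}^n\kappa\Big(\frac{X_i-t}{b(t)}\Big).\tag{1.4}$$

Let $W(t)=\{x:|F(x)-F(t)|\le q(t)/2\}$ and

$$B_h(t)=\frac1{b(t)}\int_{W(t)}\kappa\Big(\frac{x-t}{b(t)}\Big)\{g_o(x)-g_o(t)\}\,dx .$$

Most of our effort goes into bounding the remainder $\rho^{nh}$ in

$$\log\frac{f^{nh}(t)}{f_o(t)}=B_h(t)+\frac{\tilde f^{nh}(t)-\mathbb E\tilde f^{nh}(t)}{f_o(t)}+\rho^{nh}(t).\tag{1.5}$$

The bounds involve

$$p(t)=b(t)f_o(t),\qquad K(t)=\frac{q(t)}{p(t)},\qquad \eta(t)=\Big(\frac{\log n}{n\,p(t)}\Big)^{1/2}.\tag{1.6}$$

Roughly, $p$ is the probability of a window of length $b$, and $K$ is the number of such windows that the tail could fill. For integers $1\le s\le 2m$, let

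$$\beta_s(t)=b(t)^s\,\|g_o^{(s)}\|_{L^\infty(W(t))},$$

with $\beta_s(t)=\infty$ if $g_o\notin W^{s,\infty}(W(t))$. Condition (1.2) alone gives $\beta_1\le C/K$. Finally, let $T_{nh}(\gamma)$ be the set of all $t$ with $0<F(t)<1$ such that

$$\gamma\,\frac{\log n}{n}\le p(x)\le\frac{q(x)}{\gamma}\tag{1.7}$$

for all $x$ in the closed interval between $t$ and the median.

**Main Theorem.** *Assume* (1.1) *and* (1.2), *and let $n\ge\max(m,2)$. There are positive constants $\gamma,C,c$, depending only on $m$ and $A$, such that with probability at least $1-Cn^{-2}$, simultaneously for all $h>0$, all $t\in T_{nh}(\gamma)$ and $1\le s\le2m$,*

$$|\log f^{nh}(t)-\log f_o(t)|\le C\,\{\eta+\beta_s+e^{-cK}\},\tag{1.8}$$

$$|\rho^{nh}(t)|\le C\,\{(\eta+\beta_s)(\eta+K^{-1})+n\,e^{-cK}\},\tag{1.9}$$

$$|f^{nh}(t)-\tilde f^{nh}(t)|\le C f_o(t)\,\{\eta^2+K^{-2}+n\,e^{-cK}\}.\tag{1.10}$$

Thus the bounds hold almost surely for all large $n$, and $h$ may depend on the data. The term $ne^{-cK}$ is negligible once $K\gg\log n$. Inequality (1.10) is Silverman's prediction. The finer expansion (1.5) shows that the bias comes from smoothing $\log f_o$ rather than $f_o$.

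The range (1.7) reaches far into the tails. For the normal density, with $m=3$ and $h=n^{-1/6}$, we have $\beta_3=0$, and on average only $O(\log^{5/2}n)$ observations fall outside $T_{nh}(\gamma)$. For the Cauchy density and $n^{-1}\log n\ll h\ll1$, the range extends to $|t|\asymp(nh/\log n)^{m/(2m-1)}$.

**Corollary.** *Let $h=h_n$ and $t=t_n\in T_{nh}(\gamma)$ be deterministic. If $np/\log^2n\to\infty$, $K/\log n\to\infty$ and $np\,\beta_s^2=O(1)$, then*

$$\sqrt{np}\,\{\log f^{nh}(t)-\log f_o(t)-B_h(t)\}\longrightarrow N(0,\|\kappa\|^2)\quad\text{in distribution}.$$

The next result is the counterpart, on the whole line, of the main theorem of [5].

**Theorem 1.** *Assume* (1.1) *and* (1.2). *Suppose that $f_o>0$ on $\mathbb R$, that $q/f_o$ is bounded, and that $g_o^{(s)}$ is bounded for some $1\le s<2m$. Then for $0<a<1/(2m)$, almost surely,*

$$\limsup_{n\to\infty}\ \sup_{n^{-1/(2m)}\le h\le n^{-a}}\ \frac{\sup_{t\in\mathbb R}|f^{nh}(t)-f_o(t)|}{h^s+\sqrt{(nh)^{-1}\log n}}<\infty .$$

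For $s\ge m$, the range of $h$ includes the choice that gives the optimal rate $(n^{-1}\log n)^{s/(2s+1)}$.

It remains to ask whether the bandwidth widens by the right amount. Let $f_*>0$ be a density on $\mathbb R$ satisfying (1.1) and (1.2), with $\|(\log f_*)^{(m)}\|<L<\infty$. Consider the densities with the same tails,

$$\mathcal F=\{f \text{ a density}:\ \tfrac12f_*\le f\le2f_*,\ \|(\log f)^{(m)}\|\le L\},$$

and let $h_n$ be the unique solution of

$$h^{2m}=\int_{\mathbb R}\min\Big\{f_*,\ \frac{f_*^{1/(2m)}}{nh}\Big\}.\tag{1.11}$$

**Theorem 2.** *As $n\to\infty$, with $h\asymp h_n$ deterministic,*

$$\sup_{f_o\in\mathcal F}\mathbb E\big\|\sqrt{f^{nh}}-\sqrt{f_o}\big\|^2\ \asymp\ \inf_{\hat f}\sup_{f_o\in\mathcal F}\mathbb E\big\|\sqrt{\hat f}-\sqrt{f_o}\big\|^2\ \asymp\ h_n^{2m},$$

*where the infimum is over all density estimators.*

If $\int f_*^{1/(2m)}<\infty$, the rate is $n^{-2m/(2m+1)}$, and $h\asymp n^{-1/(2m+1)}$ requires no knowledge of the tails. If $f_*(x)\asymp|x|^{-\alpha}$ at infinity with $1<\alpha<2m$, the rate is $n^{-2m(\alpha-1)/(2m\alpha-1)}$.

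The main difficulty is that the likelihood grows only linearly as $g\to-\infty$. Consequently, $f^{nh}$ might nearly vanish on a stretch containing many observations. Section 4 excludes this under a weak local bound on $g^{nh}$. Section 5 proves that bound by induction from the median outward. Only then is the problem linearized.

## 2. The penalized likelihood estimator

Through Section 6, the constants $C,c$ depend only on $m$ and $A$, unless stated otherwise. Write $\|U\|_I$ for the $W^{m,2}(I)$ norm. On an interval $I$ of length one, the Sobolev inequalities give

$$\sup_I|U|+\int_I|U'|\le C\|U\|_I\le C'\Big\{\int_I|U|+\|U^{(m)}\|_{L^2(I)}\Big\}.\tag{2.1}$$

For a signed measure $\zeta$, let $[\zeta]_J$ be the supremum of $|\zeta(I)|$ over all intervals $I\subset J$ of length at most one. Integration by parts shows that, for $|I|\le1$ and absolutely continuous $\varphi$,

$$\Big|\int_I\varphi\,d\zeta\Big|\le[\zeta]_I\Big\{\sup_I|\varphi|+\int_I|\varphi'|\Big\}.\tag{2.2}$$

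This inequality plays the role of Lemma 2 of [5].

Now let $|I|=1$, let $\nu$ be a positive measure, and let $w\ge w_1>0$ on $I$. Apply (2.2) to $|U|$ and use (2.1). If $[\nu-w\,dy]_I\le\varepsilon_1(m,w_1)$, the error term can be absorbed, and we get

$$\|U\|_I\le C_0\Big\{\int_I|U|\,d\nu+\|U^{(m)}\|_{L^2(I)}\Big\}\quad\text{for all } U\in W^{m,2}(I),\tag{2.3}$$

with $C_0=C_0(m,w_1)$. The first lemma limits the height of peaks.

**Lemma 1.** *Let $S\supset[0,1]$ be an interval, and let $\nu$ be a positive measure on $S$ satisfying* (2.3) *with $I=[0,1]$. For $0<\tau\le1$, put*

$$Z=2+\int_S\{\tau|U^{(m)}|^2+e^U\}+\int_S|U|\,d\nu .$$

*Then $U(y)\le C\log\{Z(1+|y|)/\tau\}$ for all $y\in S$, where $C$ depends only on $m$ and $C_0$.*

*Proof.* Both $\|U\|_{[0,1]}$ and $\|U^{(m)}\|_{L^2(S)}$ are at most $CZ/\tau$. Let $I\subset S$ be a unit interval containing $y$. Taylor's formula gives
$$D:=\|U'\|_{L^2(I)}\le C(1+|y|)^mZ/\tau .$$
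Since $|U(x)-U(y)|\le D|x-y|^{1/2}$ on $I$, we have $U\ge U(y)-1$ on an interval of length $1/(2+D^2)$. Hence $e^{U(y)-1}\le(2+D^2)Z$. $\square$

For $n\ge m$, problem (1.3) almost surely has a unique solution; compare [14]. Indeed, PL is finite at $-\log(1+x^2)$. After an affine change of variable, $P_n$ satisfies (2.3) with a random constant. Writing $-g=|g|-2g_+$ and using Lemma 1, we see that a minimizing sequence is bounded in $W^{m,2}$ on every compact interval. Weak compactness and Fatou's lemma give a minimizer, and strict convexity gives uniqueness. Varying $g$ by constants shows that $\int f^{nh}=1$.

Given $t$ and $h$, we work in the variable $y=(x-t)/b$, where $b,p,K,\eta$ are evaluated at $t$. Define

$$U(y)=g^{nh}(t+by)-g_o(t),\qquad w(y)=\frac{f_o(t+by)}{f_o(t)},\qquad G=\log w,$$

$$\nu_n(E)=p^{-1}P_n(t+bE),\qquad \xi=\nu_n-w\,dy,$$

and let $\mathcal W$ be the image of $W(t)$. Since $p=h^{2m}b^{1-2m}$, the function $U$ minimizes $\mathcal L_{\mathbb R}$, where

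$$\mathcal L_S(V)=\int_S\{\tfrac12|V^{(m)}|^2+e^V\}-\int_SV\,d\nu_n.\tag{2.4}$$

In particular, for all compactly supported $\varphi\in W^{m,2}(\mathbb R)$,

$$\int U^{(m)}\varphi^{(m)}+\int e^U\varphi=\int\varphi\,d\nu_n.\tag{2.5}$$

## 3. Random sums

The following lemma contains all the probability needed for the Main Theorem.

**Lemma 2.** *There is an event $\Omega_n$, of probability at least $1-Cn^{-2}$, on which*

$$|P_n(I)-P(I)|\le C\Big\{\sqrt{P(I)\,n^{-1}\log n}+n^{-1}\log n\Big\}\quad\text{for all intervals } I,\tag{3.1}$$

$$\int\log_+(r/q)\,dP_n\le Cr\quad\text{for all } r\in[n^{-1}\log n,\,2].\tag{3.2}$$

*The constants are absolute.*

*Proof.* Apply Bernstein's inequality, with failure probability $2n^{-4}$, to the at most $n^2$ intervals whose endpoints are quantiles of order $j/n$. Every interval lies between two of these, the inner one possibly empty, whose probabilities differ by at most $2/n$. This gives (3.1).

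Since $q(X_1)$ is uniform on $(0,\frac12)$, we have $\mathbb E\exp\{\frac12\log_+(r/q(X_1))\}\le1+2r$. Thus $\sum_i\log_+(r/q(X_i))$ exceeds $4nr+6\log n$ with probability at most $n^{-3}$. Apply this to the values $r=2^jn^{-1}\log n\le4$, $j\ge0$, and use monotonicity in $r$. $\square$

Condition (1.2) says that $|dg_o/dF|\le A/q$. So, for $x$ and $x'$ on the same side of the median,

$$|g_o(x)-g_o(x')|\le A\,|\log q(x)-\log q(x')|.\tag{3.3}$$

**Lemma 3.** *Let $\gamma\ge3$ and $t\in T_{nh}(\gamma)$. The following hold on $\Omega_n$.*

(a) *The interval $\mathcal W$ contains $[-cK,cK]$. On $\mathcal W$, we have $|G|\le A$ and $|G'|\le C/K$. Moreover, $[\xi]_{\mathcal W}\le C\eta$.*

(b) *Suppose $F(t)\ge\frac12$. If $q(t)\ge\frac14$, let $S=\mathbb R$. Otherwise, let $S=[y_0,\infty)$ with $y_0\in\mathcal W$ and $y_0\le0$. Then*

$$\nu_n(S)\le CK,\qquad\int_S\log(1+|y|)\,d\nu_n\le CK\log K .$$

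*Proof.* (a) On $W(t)$ we have $q\ge q(t)/2$. Hence $|G|\le A$, and then $|G'|\le2Ae^A/K$. The integral of $w$ over each of the two sides of $\mathcal W$ is $K/2$, so each side has length at least $e^{-A}K/2$. A unit interval in $\mathcal W$ corresponds to probability at most $e^Ap$. As $\eta\le1$, the last claim follows from (3.1).

(b) Let $x=t+by$, with $y\in S$ and $0<F(x)<1$. In both cases, $q(x)\le2q(t)$ and $|F(x)-F(t)|\le4q(t)$. Put $r(x)=4q(t)/q(x)\ge2$. By (3.3), used twice if the median intervenes, $f_o\ge f_o(t)(2r(x))^{-A}$ between $t$ and $x$. Therefore $|y|\le4K(2r(x))^A$, and so

$$1\le C\log r(x),\qquad \log(1+|y|)\le C\log K\,\log r(x).$$

Integrate these inequalities with respect to $\nu_n$, and use (3.2) with $r=4q(t)$. $\square$

## 4. An interior estimate

The next result is deterministic. Note that $U$ is not assumed to be small, even on average.

**Proposition 1.** *For every $\delta>0$ there is an $\varepsilon=\varepsilon(m,\delta)>0$ with the following property. Let $k\ge1/\varepsilon$ be a power of two. Suppose that $U$ satisfies* (2.5) *for all $\varphi$ supported in $(-k,k)$, and that*

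$$[\nu_n-dy]_{(-k,k)}\le\varepsilon,\qquad\int_{-k}^k\{|U^{(m)}|^2+|U|\}\le k^{3/2}.$$

*Then $\|U\|_{(-2,2)}\le\delta$.*

*Proof.* We iterate an inequality of Caccioppoli type; see [7] for this technique. Partition $(-k,k)$ into unit cells $I$, and put

$$E_I=\int_I\{|U^{(m)}|^2+\min(U^2,|U|)\}.$$

Let $E(j)$ be the same integral over $(-j,j)$. By (2.1),

$$\|U\|_I\le C(E_I^{1/2}+E_I).\tag{4.1}$$

Let $j$ be a power of two with $2\le j\le k$. Take a smooth $\chi$ supported in $(-j,j)$, with $0\le\chi\le1$ and $\chi=1$ on $[-j/2,j/2]$, whose derivatives of orders $1,\dots,m$ are bounded by $C/j$. Put $\chi_I=\inf_I\chi$. With $\zeta=\nu_n-dy$ and $\varphi=\chi U$, equation (2.5) becomes

$$\int\chi\,\{|U^{(m)}|^2+U(e^U-1)\}=\int\chi U\,d\zeta-\int U^{(m)}\{(\chi U)^{(m)}-\chi U^{(m)}\}.$$

Now $u(e^u-1)\ge\frac12\min(u^2,|u|)$. Using (2.2) and (4.1) on each cell, we obtain

$$\tfrac12\sum\chi_IE_I\le C\varepsilon\sum(\chi_I+j^{-1})(E_I^{1/2}+E_I)+Cj^{-1}\sum(E_I+E_I^{3/2}),$$

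where the sums run over the cells in $(-j,j)$. For small $\varepsilon$, we have $C\varepsilon(E_I^{1/2}+E_I)\le\frac14E_I+C'\varepsilon^2$. It follows that

$$E(j/2)\le C\varepsilon^2j+Cj^{-1}\{E(j)+E(j)^{3/2}\}.\tag{4.2}$$

Take $\varepsilon=1/\ell$, where $\ell$ is a large power of two. If $j\ge\ell$ and $E(j)\le j^{3/2}$, then (4.2) gives $E(j/2)\le Cj^{5/4}\le(j/2)^{3/2}$. Descending from $j=k$, we reach $E(\ell)\le\ell^{3/2}$. Four more applications of (4.2) give

$$E(\ell/2)\le C\ell^{5/4},\quad E(\ell/4)\le C\ell^{7/8},\quad E(\ell/8)\le C\ell^{5/16},\quad E(\ell/16)\le C\ell^{-17/32}.$$

By (4.1), $\|U\|_{(-2,2)}\le C\ell^{-1/4}$, which is at most $\delta$ for large $\ell$. $\square$

## 5. The tails

We now show that Proposition 1 applies throughout $T_{nh}(\gamma)$.

**Proposition 2.** *Let $0<\delta\le1$. There are positive constants $c_1$ and $\gamma$, depending only on $m,A,\delta$, such that the following holds on $\Omega_n$ for all $h>0$ and $t\in T_{nh}(\gamma)$. Let $k$ be the largest power of two not exceeding $c_1K$. Then $[-3k,3k]\subset\mathcal W$, $|G|\le\delta$ on this interval, and*

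$$\|U\|_{(x-2,x+2)}\le\delta\quad\text{for all } |x|\le k.\tag{5.1}$$

*Proof.* Take $\varepsilon$ from Proposition 1, and decrease it so that $\varepsilon\le\min\{\delta,\varepsilon_1(m,1)\}$. By Lemma 3(a) and $G(0)=0$, we can choose $c_1$ so that $[-3k,3k]\subset\mathcal W$ and $|w-1|\le\varepsilon/2$ there. For $\gamma$ large, we then have $k\ge1/\varepsilon$ and

$$[\nu_n-dy]_{[-3k,3k]}\le\varepsilon.\tag{5.2}$$

By Proposition 1, applied to translates of $U$, it suffices to prove that

$$\int_{-2k}^{2k}\{|U^{(m)}|^2+|U|\}\le k^{3/2}.\tag{5.3}$$

By reflection, we may assume $F(t)\ge\frac12$.

First suppose $q(t)\ge\frac14$. Let $S=\mathbb R$ and $V(y)=-\log(1+y^2)$. Minimality and Lemma 3(b) give

$$\mathcal L_S(U)\le\mathcal L_S(V)\le CK\log K.\tag{5.4}$$

Next suppose $q(t)<\frac14$, and put $t'=t-3kb$. This point lies in $W(t)$, hence between the median and $t$. So $t'\in T_{nh}(\gamma)$. Also,
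$$q(t')\ge q(t)+kp\ge(1+c_1/2)\,q(t).$$
Finitely many steps $t\mapsto t'$ therefore lead to the first case. By induction on the number of steps, we may assume (5.1) at $t'$.

Since $b(t)/b(t')\in[\frac12,2]$ and $|G(-3k)|\le1$, the induction hypothesis gives $\|U\|_{(-3k,-3k+1)}\le C$. Let $S=[-3k,\infty)$ and

$$V=\chi U-(1-\chi)\log(1+y^2),$$

where $\chi$ decreases smoothly from one to zero on $[-3k,-3k+1]$. Then $V=U$ outside $S$. Moreover,

$$\int_S|V^{(m)}|^2\le C\log^2K,\qquad\int_Se^V\le C,\qquad -V\le C+2\log(1+|y|)\ \text{ on } S.$$

Minimality and Lemma 3(b) again give (5.4).

In either case, let $Z$ be as in Lemma 1, with $\tau=\frac12$ and $\nu=\nu_n$. That lemma applies by (5.2). Together with (5.4) and Lemma 3(b), it yields

$$Z=2+\mathcal L_S(U)+2\int_SU_+\,d\nu_n\le CK\log K+CK\log Z .$$

As $Z$ is finite, we conclude that

$$Z\le CK\log K.\tag{5.5}$$

Summing (2.3) over the unit cells of $(-2k,2k)$ shows that the left side of (5.3) is at most $C(Z+k)\le CK\log K$. These constants depend neither on $\gamma$ nor on the number of induction steps. Since $k>c_1K/2$ and $K\ge\gamma$, inequality (5.3) holds for $\gamma$ large. $\square$

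## 6. The equivalent kernel

The kernel $\kappa$ is even, and convolution with it reproduces polynomials of degree less than $2m$. With $2\theta=\sin(\pi/2m)$, the residue theorem gives $|\kappa^{(j)}(y)|\le Ce^{-2\theta|y|}$ for $0\le j\le m$. Writing $\kappa_x=\kappa(\cdot-x)$, we have

$$\varphi(x)=\int\{\varphi^{(m)}\kappa_x^{(m)}+\varphi\,\kappa_x\},\qquad\varphi\in W^{m,2}(\mathbb R).\tag{6.1}$$

*Proof of the Main Theorem.* We work on $\Omega_n$ and use Proposition 2, with $\delta=\delta(m)$ chosen below. On $[-k,k]$, put

$$z=U-G,\qquad R=z-(e^U-e^G).$$

With constants depending only on $m$,

$$|R|\le C(|z|+|G|)\,|z|\le C'\delta|z|.\tag{6.2}$$

For $\varphi$ supported in $[-k,k]$, equation (2.5) reads

$$\int\{U^{(m)}\varphi^{(m)}+U\varphi\}=\int\varphi\,d\xi+\int(G+R)\,\varphi .$$

Let $\chi$ be a smooth cutoff, equal to one on $[-k+1,k-1]$ and supported in $[-k,k]$, with derivatives bounded independently of $k$. Take $\varphi=\chi\kappa_x$, and compare the left side with (6.1) for $\chi U$. The integrands differ only on the two end cells, where (5.1) applies. So, for $|x|\le k$,

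$$U(x)=\int\chi\kappa_x\,d\xi+\int\chi\kappa_xG+\int\chi\kappa_xR+O\big(e^{-2\theta(k-|x|)}\big).\tag{6.3}$$

The first term is $O(\eta)$, by (2.2) and Lemma 3(a).

For the second term, we may assume $\beta_s<\infty$. Let $\pi$ be the Taylor polynomial of $G$ at $x$ of degree $s-1$. Then $|G(y)-\pi(y)|\le\beta_s|y-x|^s$ on $\mathcal W$. In particular, $|\pi|\le1+\beta_s$ on $[x,x+1]$, and so $|\pi(y)|\le C(1+\beta_s)(1+|y-x|)^s$ everywhere. Since $\int\kappa_x\pi=G(x)$,

$$\int\chi\kappa_xG-G(x)=\int\chi\kappa_x(G-\pi)-\int(1-\chi)\kappa_x\pi=O\big(\beta_s+e^{-\theta(k-|x|)}\big).$$

Put $\omega_s(x)=\eta+\beta_s+e^{-\theta(k-|x|)}$ and $M=\sup_{|x|\le k}|z(x)|/\omega_s(x)$. Because $\omega_s(y)\le e^{\theta|x-y|}\omega_s(x)$, relations (6.2) and (6.3) give $M\le C+C''\delta M$, where $C''$ depends only on $m$. Choose $\delta$ with $C''\delta\le\frac12$. Then

$$|z(x)|\le C\,\omega_s(x),\qquad|x|\le k.\tag{6.4}$$

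Since $z(0)=\log f^{nh}(t)-\log f_o(t)$ and $k\ge cK$, this proves (1.8).

Recall that $\beta_1\le C/K$ and $|G(y)|\le C|y|/K$. In the first inequality of (6.2), bound the factor $|z|+|G|$ using (6.4) with $s=1$, and bound the factor $|z|$ by $C\min(\omega_1,\omega_s)$. This gives

$$|R(y)|\le C(1+|y|)(\eta+K^{-1})(\eta+\beta_s)+Ce^{-\theta(k-|y|)}.$$

Substitution into (6.3) at $x=0$ yields

$$U(0)=\int\chi\kappa\,d\xi+\int\chi\kappa\,G+O\big((\eta+\beta_s)(\eta+K^{-1})+e^{-cK}\big).\tag{6.5}$$

The total variation of $\xi$ is at most $2/p\le2n$, and $|G|\le A$ on $\mathcal W$. At a cost of $O(ne^{-cK})$, we may therefore replace the two integrals by $\int\kappa\,d\xi$ and $\int_{\mathcal W}\kappa\,G$. These are the leading terms of (1.5), and (1.9) follows.

Finally, take $s=1$. Then $e^{U(0)}=1+U(0)+O(\eta^2+K^{-2})$. Also, $G=w-1+O(y^2K^{-2})$ on $[-k,k]$, and $\int\chi\kappa=1+O(e^{-cK})$. So (6.5) gives

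$$e^{U(0)}=\int\chi\kappa\,d\nu_n+O(\eta^2+K^{-2}).$$

Removing $\chi$ as before proves (1.10). $\square$

*Proof of the Corollary.* By (1.9), $\sqrt{np}\,\rho^{nh}(t)\to0$ in probability. The variable $\sqrt{np}\int\kappa\,d\xi$ is a sum of independent centered terms, each of size $O((np)^{-1/2})$. Its variance is $\int\kappa^2w-p(\int\kappa w)^2$. This tends to $\|\kappa\|^2$, by Lemma 3(a) and because $p\to0$ and $ne^{-cK}\to0$. Lindeberg's theorem applies. $\square$

## 7. Uniform error bounds

*Proof of Theorem 1.* Constants may now depend on $f_o$ and $a$. The symbol $\ell_n$ denotes a quantity $C\log^Cn$ that may change from line to line. By reflection, it suffices to work to the right of the median.

Since $q/f_o$ is bounded,

$$q(x)\le q(t)\,e^{-c(x-t)}\quad\text{for } x\ge t\ge\text{the median}.\tag{7.1}$$

In particular, $\max_iX_i\le C\log n$ for all large $n$, almost surely. Since $g_o^{(s)}$ is bounded, $|g_o'(x)|\le C(1+|x|)^{s-1}$. Thus $f_o\ge f_o(x)/e$ on $[x,\,x+c(1+|x|)^{1-s}]$, and

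$$f_o(x)\le C(1+|x|)^{s}\,q(x).\tag{7.2}$$

So $f_o$ is bounded and tends to zero at infinity.

The function $K=(q/f_o)f_o^{1/(2m)}/h$ is at least $cn^a$ at the median and tends to zero at infinity. Let $t_1$ be the first point to the right of the median where $K=\log^2n$. Up to $t_1$, we have $b=q/(f_oK)\le C/\log^2n$, and hence

$$np=nh^{2m}b^{1-2m}\ge c\log^2n .$$

These points therefore belong to $T_{nh}(\gamma)$ for large $n$. There, $\log(f^{nh}/f_o)$ is bounded by (5.1), and (1.8) gives

$$|f^{nh}-f_o|\le C\Big\{f_o^{\frac12+\frac1{4m}}\sqrt{(nh)^{-1}\log n}+f_o^{1-\frac s{2m}}h^s+e^{-c\log^2n}\Big\},$$

which is of the required order.

It remains to treat $[t_1,\infty)$. We show that both densities are at most $\ell_nh^{2m}$ there, and this is $o(h^s)$. Since $q(t_1)\ge1/n$, (7.1) gives $|t_1|\le C\log n$. By (7.2), $1/b(t_1)\le\ell_n$, and so $f_o(t_1)\le\ell_nh^{2m}$. Then (7.1) and (7.2) give $f_o\le\ell_nh^{2m}$ on $[t_1,\infty)$.

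Now form $U$ at $t=t_1$. We must show that $e^{U(y)}\le\ell_n$ for $y\ge0$. By (5.5), $Z\le\ell_n$. All observations lie to the left of some $y_1$ with $1\le y_1\le\ell_n$, and Lemma 1 settles the range $y\le2y_1$.

If $m=1$, the proof of Lemma 1 gives $e^{U(y)}\le CZ^2$ for all $y\ge0$. If $m\ge2$ and $y>2y_1$, use (2.5) with a nonnegative bump that equals one on $[y,2y]$ and is supported in $(y/2,3y)$. Its support contains no observations, so

$$\int_y^{2y}e^U\le CZ^{1/2}y^{1/2-m}.$$

Taylor's formula gives $|U'|\le CZy^{m-3/2}$ on $[y,2y]$. Consequently,
$$e^{U(y)}\le CZy^{m-3/2}\int_y^{2y}e^U\le CZ^{3/2}.\qquad\square$$

## 8. Hellinger error bounds

In this section, $q$ and $p$ are computed from $f_*$, whose law is $P_*$. The data have density $f_o\in\mathcal F$ and law $P$. Constants may depend on $m$, $L$, $f_*$ and the bounds on $h/h_n$, but not on $f_o$.

Put $\lambda=h^{2m}$. By (1.11), $h_n\to0$ and $h_n\ge cn^{-1/(2m+1)}$, and

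$$\int f_*\min\{1,(np)^{-1}\}\asymp\lambda\gg n^{-1}\log^2n.\tag{8.1}$$

The *top blocks* are the intervals $\{2^{-j-1}<q\le2^{-j}\}$, $1\le j\le j_n$, on either side of the median. Here $2^{-j_n}$ lies between $C_1n^{-1}\log n$ and twice that number, for a large constant $C_1$. Let $S$ be the rest of the line. Further *blocks* are obtained by repeatedly splitting a block into two children of equal $P_*$-mass. By (3.3), $f_o$ and $p$ vary by a bounded factor on each block $I$. Hence

$$\tau_I:=\frac{\lambda|I|^{1-2m}}{4P(I)}\asymp\Big(\frac{p(x)}{P(I)}\Big)^{2m},\qquad x\in I.\tag{8.2}$$

Call $I$ *short* if $\tau_I\ge1$, and *long* otherwise. Let

$$\Delta_I=\sup_{I'\subset I}|P_n(I')-P(I')|/P(I),$$

the supremum being over intervals. Conditioning on the number of observations in $I$ and using the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\mathbb E\Delta_I^2\le C/(nP(I)).\tag{8.3}$$

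Call $I$ *good* if $\Delta_I\le\varepsilon$, for a small constant $\varepsilon<1$. A good block contains an observation. Taking $I'$ to be that point shows that $nP(I)\ge1$.

Let $u=g^{nh}-g_o$. For a Borel set $E$, put

$$H(E)=\int_E\big(\sqrt{f^{nh}}-\sqrt{f_o}\big)^2,\qquad\Phi(E)=\int_E\Big\{f_o(e^u-1)+\frac\lambda4|u^{(m)}|^2\Big\}-\int_Eu\,dP_n .$$

From $\mathrm{PL}(g^{nh})\le\mathrm{PL}(g_o)$ and $\|u^{(m)}\|^2\le2\|(g^{nh})^{(m)}\|^2+2L^2$, we obtain a basic inequality of the kind used in [17],

$$\Phi(\mathbb R)\le\lambda L^2.\tag{8.4}$$

**Lemma 4.** *If $\varepsilon$ is small enough and $I$ is good, then*

$$H(I)\le2\Phi(I)+C\,P(I)\times\begin{cases}\Delta_I^2,&I\text{ short},\\ \log(2/\tau_I),&I\text{ long}.\end{cases}$$

*Proof.* Map $I$ affinely onto $[0,1]$ and divide the measures by $P(I)$. Then $P$ acquires a density $w\asymp1$, and $P_n$ becomes a measure $\nu$ with $[\nu-w\,dy]_{[0,1]}=\Delta_I$. Also,

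$$\frac{\Phi(I)}{P(I)}=\int w(e^u-1)+\tau_I\int|u^{(m)}|^2-\int u\,d\nu .$$

If $I$ is short, let $D=\int w(e^u-1-u)+\int|u^{(m)}|^2$. As in (4.1), $\|u\|_{[0,1]}\le C(D^{1/2}+D)$. By (2.2),

$$\Phi(I)/P(I)\ge D-C\Delta_I(D^{1/2}+D)\ge\tfrac12D-C\Delta_I^2 .$$

Since $(e^{u/2}-1)^2\le e^u-1-u$, we also have $H(I)\le P(I)D$.

If $I$ is long, let $D=\int we^u+\tau_I\int|u^{(m)}|^2+\int|u|\,d\nu$. By (2.3) and Lemma 1, $u\le C\log\{(2+D)/\tau_I\}$. So

$$\Phi(I)/P(I)=D-1-2\int u_+\,d\nu\ge\tfrac12D-C\log(2/\tau_I),$$

while $H(I)\le P(I)(D+1)$. $\square$

*Proof of Theorem 2: the upper bound.* With probability at least $1-C/n$, inequality (3.1) holds and $q(X_i)\ge n^{-2}$ for all $i$. Since $H(\mathbb R)\le2$, we may restrict attention to this event. If $C_1$ is large, all top blocks are then good. Also, $P_n(S)\le Cn^{-1}\log n$.

We first deal with $S$. By (3.3), $|g_o(X_i)|\le C\log n$ and $|X_i|\le n^C$. Put

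$$Z=2+\int\Big\{\frac\lambda2|(g^{nh})^{(m)}|^2+f^{nh}\Big\}+\int|g^{nh}|\,dP_n .$$

Apply Lemma 1 on the line, after mapping a top block with $j=1$ onto $[0,1]$. It gives $g^{nh}(X_i)\le C\log(nZ)$. As $\mathrm{PL}(g^{nh})\le\mathrm{PL}(g_o)\le C\log n$, it follows that $Z\le C\log(nZ)$, and so $Z\le C\log n$. Hence $u(X_i)\le C\log n$ for all $i$, and

$$H(S)\le2\Phi(S)+3P(S)+2\int_Su_+\,dP_n\le2\Phi(S)+Cn^{-1}\log^2n.\tag{8.5}$$

Now start from the top blocks, and split a block whenever it is long and both of its children are good. The process stops with a partition into good blocks, which we call *final*. By (8.4), (8.5) and Lemma 4, it suffices to show that the error terms of Lemma 4, summed over the final blocks, have expectation $O(\lambda)$.

Every short final block belongs to the deterministic, disjoint family of short blocks all of whose proper ancestors are long. The top blocks in this family contribute $O(n^{-1}\log n)$, by (8.3). Every other member has $P(I)\ge cp(x)$ for $x\in I$, by (8.2). Its expected contribution is at most

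$$C\min\{P(I),n^{-1}\}\le C\int_If_*\min\{1,(np)^{-1}\}.$$

By (8.1), the total is $O(\lambda)$.

A long block can be final only if $nP(I)\ge1$ and one of its children is not good. By (8.3), the latter event has probability at most $C/(nP(I))$. The relevant blocks containing a point $x$ have geometrically decreasing masses, all at least $c\max\{p(x),n^{-1}\}$. So the long blocks contribute at most

$$C\int f_*(x)\sum_{I\ni x}\frac{\log\{2+P(I)/p(x)\}}{nP(I)}\,dx\le C\int f_*\Big[\min\Big\{1,\frac1{np}\Big\}+\log_+\frac1{np}\Big].$$

It remains to bound the logarithmic term. For large $n$, we have $np>1$ at the median. Let $t_1$ be the first point to its right where $np=1$. By (3.3), for $x\ge t_1$,
$$|\log np(x)|\le A\log\{q(t_1)/q(x)\}.$$
Hence the logarithmic term contributes at most $Aq(t_1)$ on this side. The same inequality gives $np\le2^A$ on a set of $P_*$-mass $q(t_1)/2$, so $q(t_1)\le C\lambda$ by (8.1). The left side of the median is treated in the same way. $\square$

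*Proof of Theorem 2: the lower bound.* For a top block $B$, let

$$M_B=\big\lfloor P_*(B)/\max\{\textstyle\sup_Bp,\ n^{-1}\}\big\rfloor .$$

If $M_B\ge1$, cut $B$ into $M_B$ intervals of equal $P_*$-mass. There are $O(\log n)$ top blocks, and $P_*(S)=O(n^{-1}\log n)$. By (8.1), the total number of intervals is therefore $M\asymp n\lambda$. Each of them satisfies $nP_*(I)\ge1$ and, as in (8.2), $|I|^{1-2m}\le CP_*(I)/\lambda$.

On each $I$, a difference of multiples of two disjoint bumps gives a smooth $\phi_I$, supported in the interior of $I$, with

$$|\phi_I|\le1,\qquad\int\phi_If_*=0,\qquad\int\phi_I^2f_*\ge cP_*(I),\qquad|\phi_I^{(j)}|\le C|I|^{-j}\quad(j\le m).$$

For $0<a\le\frac12$ and $\sigma\in\{0,1\}^M$, define the density

$$f_\sigma=f_*\Big\{1+a\sum_I\sigma_I\,(nP_*(I))^{-1/2}\phi_I\Big\}.$$

Then

$$\|(\log f_\sigma-\log f_*)^{(m)}\|^2\le Ca^2\sum_I\frac{|I|^{1-2m}}{nP_*(I)}\le\frac{Ca^2M}{n\lambda}\le Ca^2 .$$

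So all $f_\sigma$ belong to $\mathcal F$ if $a$ is a small constant. Changing one coordinate $\sigma_I$ changes $\sqrt{f_\sigma}$ only on $I$, and the squared $L^2$ norm of the change lies between $ca^2/n$ and $a^2/n$. Assouad's lemma [16, Section 2.7.2] now bounds the minimax risk from below by $cM/n\asymp\lambda$. $\square$
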